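# Divisibility and the Safe Horizons of Off-Policy Multi-Step TD-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy $n$-step TD-learning with linear function approximation is known to converge once the horizon $n$ is large enough. We determine what can happen at the remaining horizons. Call $n$ *safe* for a given problem if $n$-step TD-learning is stable for every feature matrix. We prove that a set of positive integers is the set of unsafe horizons of some problem if and only if it is finite and closed under taking divisors. Every such set occurs for every discount factor $\gamma$ and every bound $\rho>\gamma^{-2}$ on the importance ratios, and this range of $\rho$ is exact. The worst-case error also follows divisibility. Multiplying the horizon by $k$ never increases the worst-case squared bias, and it divides that bias by at least $k$ unless the Bellman operator was already a contraction. To leading order for large errors, no other relation holds among non-contractive horizons. Finally, locating the first safe horizon or the last unsafe one is NP-hard.

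## I. Introduction

Temporal-difference (TD) learning [1] is the basic method for policy evaluation in reinforcement learning. With linear features it converges on-policy [2], but it may diverge off-policy [3].

Lee [4] showed that a long sampling horizon removes this difficulty. Beyond some horizon, $n$-step projected value iteration ($n$-PVI) and $n$-step TD-learning ($n$-TD) converge, and the nonsingularity assumption of gradient TD-learning holds automatically. Other sufficient horizons are given in [5]–[7]. Lim and Lee [7] also give an example indicating that such bounds are hard to sharpen. Sufficient conditions for stability with arbitrary features appear in [8], [9], and tight error bounds for fixed features appear in [10], [11].

These results certify one horizon, or all sufficiently large horizons. They leave open a question that arises whenever $n$ is tuned: *if some horizons work, which others must work?* We answer it for guarantees that hold for all features, as the on-policy guarantee does. To our knowledge, the question has not been studied before. The answer has two halves.

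1. **Relations that always hold.** Every multiple of a safe horizon is safe, and the exact worst-case error satisfies a power inequality (Theorem 1).
2. **Absence of other relations.** Every pattern of unsafe horizons allowed by divisibility occurs, as does every profile of large errors allowed by the power inequality (Theorems 2 and 3). For instance, the unsafe horizons can be exactly $1$ and $101$.

We then show that the exact thresholds in $n$ are NP-hard to compute (Theorem 4), although TD($\lambda$) has a threshold given by one eigenvalue.

Several tools come from operator theory. Once safety is expressed by a numerical radius, its persistence under multiples follows from Berger's power inequality [12]. Our error inequality uses the extension of Berger's inequality to operator radii [13], which we reprove in the form needed by Pearcy's averaging argument [12]. The construction in Section V is modeled on Crabb's weighted shift [14]. Its large weights are replaced by many small perturbations, which lets us control both the importance ratios and the error constants.

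## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_D=\sqrt{x^TDx}$, and $n\mid N$ if $n$ divides $N$. A set of positive integers is *divisor-closed* if it contains all positive divisors of its elements. For an entrywise nonnegative square matrix $X$, let
$$w(X)=\max_{\|x\|=1}x^TXx .$$
Since $|z^*Xz|\le |z|^TX|z|$ for complex $z$, this is the numerical radius of $X$ [15]. In particular, $w(X)\le\|X\|\le 2w(X)$.

### B. Markov decision process

Consider a finite Markov decision process (MDP) with at least two states and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P$, expected reward vector $R$, and value function $V=(I-\gamma P)^{-1}R$. Every vector $V$ arises from some reward. States are sampled from a positive distribution $d$ under a behavior policy $\beta$, and $D=\operatorname{diag}(d)$. We call $(P,d,\gamma)$ a *problem*.

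A feature matrix $\Phi$ always has full column rank, and $\Pi$ is the $D$-orthogonal projection onto its range. We set
$$M=\gamma D^{1/2}PD^{-1/2},\qquad B_n=I-M^n,\qquad \Psi=D^{1/2}\Phi .$$
The matrix $M$ is nonnegative with spectral radius $\gamma$, and $D^{1/2}\mathbf 1$ is a unit eigenvector for the eigenvalue $\gamma$.

### C. Review of multi-step algorithms

The $n$-step Bellman operator is $T^n(x)=V+\gamma^nP^n(x-V)$. Its Lipschitz constant in $\|\cdot\|_D$ is $\|M^n\|$. The projected Bellman equation $\Phi\theta=\Pi T^n(\Phi\theta)$ is equivalent to
$$\Psi^TB_n\,(D^{1/2}V-\Psi\theta)=0. \tag{1}$$
It has a unique solution $\theta_*^n$ when
$$A_n(\Phi)=\Phi^TD(I-\gamma^nP^n)\Phi=\Psi^TB_n\Psi$$
is nonsingular.

The $n$-PVI iteration is $\Phi\theta_{k+1}=\Pi T^n(\Phi\theta_k)$. The mean update direction of $n$-TD is the left-hand side of (1). We call $n$-TD *stable* if $-A_n(\Phi)$ is Hurwitz. This is the property from which [4] derives almost sure convergence.

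**Definition 1.** A horizon $n\ge1$ is *safe* if $n$-TD is stable for every $\Phi$. Its *error constant* $C_n$ is the least number such that
$$\|\Phi\theta_*^n-V\|_D\le C_n\|\Pi V-V\|_D$$
for all features and rewards. We put $C_n=\infty$ if some $A_n(\Phi)$ is singular.

By Pythagoras' theorem, $C_n^2-1$ is the worst-case ratio of the squared bias $\|\Phi\theta_*^n-\Pi V\|_D^2$ to the unavoidable error $\|\Pi V-V\|_D^2$.

## III. Safe horizons and their error constants

For fixed features, TD-learning and projected value iteration have different convergence conditions [16]. The following elementary lemma shows that the difference disappears when all features are considered.

**Lemma 1.** The following statements are equivalent:

1. $n$ is safe.
2. $n$-PVI converges for all features, rewards and initial points.
3. $A_n(\Phi)$ is nonsingular for every $\Phi$.
4. $w(M^n)<1$.

*Proof.* Assume 4). Then $A_n(\Phi)$ has a positive definite symmetric part, which gives 1) and 3). The iteration matrix of $n$-PVI is $(\Psi^T\Psi)^{-1}\Psi^TM^n\Psi$. An eigenvalue with eigenvector $\theta$ equals $z^*M^nz/z^*z$, where $z=\Psi\theta$. Its modulus is less than one, which gives 2).

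Suppose 4) fails. The form $x^TB_nx$ is positive at $D^{1/2}\mathbf 1$ and nonpositive at another unit vector. It therefore vanishes at some unit vector $x$. The single feature $\Phi=D^{-1/2}x$ has $A_n(\Phi)=0$, so 1) and 3) fail. For this feature, $n$-PVI reads $\theta_{k+1}=\theta_k+x^TB_nD^{1/2}V$. Since $B_n$ is invertible, it diverges for a suitable reward. ∎

If $w(M^n)>1$, some single feature has $A_n(\Phi)<0$, and the mean dynamics of $n$-TD diverge exponentially.

**Example 1.** Let $P$ exchange two states, with $d=(0.9,0.1)$ and $\gamma=0.9$. Then $w(M^n)$ equals $\gamma^n$ for even $n$ and $\frac53\gamma^n$ for odd $n$. The unsafe horizons are $1$ and $3$.

To compute $C_n$, define
$$\sigma_n=\min_{t\ge0}\|I-tB_n\|,\qquad \cos B_n=\min_{x\ne0}\frac{x^TB_nx}{\|x\|\,\|B_nx\|}.$$
Expanding $\|x-tB_nx\|^2$ shows that $\sigma_n<1$ exactly when $n$ is safe. The second equality below is Gustafson's min-max theorem [17].

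**Lemma 2.** If $n$ is safe, then
$$C_n=\frac1{\cos B_n}=\frac1{\sqrt{1-\sigma_n^2}} .$$

*Proof.* Write $B=B_n$, $e=D^{1/2}(V-\Phi\theta_*^n)$ and $f=D^{1/2}(V-\Pi V)$. The vector $e-f$ lies in the range of $\Psi$, so (1) gives
$$e^TBe=f^TBe\le\|f\|\,\|Be\|.$$
Hence $\|e\|\cos B\le\|f\|$.

For the reverse bound, let the unit vector $e$ attain $\cos B$. Let $f$ be its orthogonal projection onto the line through $Be$. Choose a nonzero $\psi\perp Be$ whose span contains $e-f$, and take $\Psi=\psi$ and $D^{1/2}V=e$. Then $\theta_*^n=0$ solves (1). Its error is $1$, while the best approximation has error $\|f\|=\cos B$.

For the second equality, every unit vector $x$ satisfies
$$\min_{t\ge0}\|x-tBx\|^2=1-\frac{(x^TBx)^2}{\|Bx\|^2}.$$
Thus $\sigma_n^2\ge1-\cos^2B$. Let $t_*>0$ attain $\sigma_n$. The unit vectors maximizing $\|x-t_*Bx\|$ form the unit sphere of a subspace. The one-sided derivatives of $\|I-tB\|^2$ at $t_*$ are the minimum and maximum, over that sphere, of the quadratic form $\partial_t\|x-tBx\|^2|_{t=t_*}$. By optimality of $t_*$, this form vanishes at some point $x$ of the sphere. For that $x$, the displayed minimum is attained at $t_*$. Hence $\sigma_n^2\le1-\cos^2B$. ∎

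Thus $\sigma_n$ takes the place of $\gamma^n$ in the familiar on-policy bound $(1-\gamma^{2n})^{-1/2}$. We next show that it behaves like a power along multiples of $n$.

## IV. Multiples of a safe horizon

**Lemma 3** (cf. [12], [13]). Let $Y$ be entrywise nonnegative and let $c\ge0$. If $\|cI+Y\|\le c+1$, then $\|cI+Y^k\|\le c+1$ for all $k\ge1$.

*Proof.* For complex $\omega$ with $|\omega|=1$, entrywise domination gives $\|cI+\omega Y\|\le c+1$. If $u=x-\omega Yx$, then $(cI+\omega Y)x=(c+1)x-u$. The norm bound therefore says that
$$\|u\|^2\le2(c+1)\operatorname{Re}x^*u. \tag{2}$$

Fix $y$. For each $k$-th root of unity $\omega$, apply (2) to $x_\omega=\sum_{j=0}^{k-1}\omega^jY^jy$. The corresponding vector $u=y-Y^ky$ does not depend on $\omega$, and the average of the $x_\omega$ is $y$. Averaging gives $\|u\|^2\le2(c+1)\operatorname{Re}y^*u$. This is equivalent to $\|(cI+Y^k)y\|\le(c+1)\|y\|$. ∎

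**Theorem 1 (Power inequality).** Let $n$ be safe and let $k\ge1$. Then $kn$ is safe and $C_{kn}\le C_n$. If $T^n$ is not a contraction in $\|\cdot\|_D$, then also
$$\sigma_{kn}\le\sigma_n^k\qquad\text{and}\qquad C_{kn}^2-1\le\frac{C_n^2-1}{k}. \tag{3}$$

*Proof.* Put $X=M^n$ and $s=\sigma_n<1$. Choose $t>0$ with $\|(1-t)I+tX\|=s$.

Suppose first that $t\le1$. Since $\gamma^n$ is an eigenvalue of $X$, we have $s>1-t$. Write $s=1-t+tr$ with $0<r<1$, and put $c=(1-t)/(tr)$. Then
$$\|cI+X/r\|=c+1,\qquad s=\frac{c+1}{c+r^{-1}}.$$
Lemma 3 gives $\|cr^kI+X^k\|\le(c+1)r^k$. With $t'=1/(1+cr^k)$, we obtain
$$\sigma_{kn}\le\|I-t'B_{kn}\|\le\frac{c+1}{c+r^{-k}}\le\left(\frac{c+1}{c+r^{-1}}\right)^k=s^k .$$
The last inequality is convexity of $x\mapsto x^k$ at the points $1$ and $r^{-1}$.

Suppose next that $t>1$. Put $c=1-1/t$ and $r=s(1-c)$. Then $\|X-cI\|=r$, so $\|X\|\le c+r<1$ and $T^n$ is a contraction. Since $c+r=(1-s)c+s$, the binomial theorem and convexity give
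$$\|X^k-c^kI\|\le(c+r)^k-c^k\le s(1-c^k).$$
Taking $t'=1/(1-c^k)$ yields $\sigma_{kn}\le s$.

In both cases $kn$ is safe, and $C_{kn}\le C_n$ by Lemma 2. If $T^n$ is not a contraction, only the first case is possible. The second inequality in (3) then follows from $C_n^2-1=(\sigma_n^{-2}-1)^{-1}$ and Bernoulli's inequality $s^{-2k}-1\ge k(s^{-2}-1)$. ∎

The hypothesis for (3) cannot be dropped. A symmetric two-state chain with eigenvalues $1$ and $\gamma$, sampled uniformly, has $\sigma_n=\gamma^n/(2+\gamma^n)$. For every $n$, this tends to $1/3$ as $\gamma\to1$.

## V. Corridor operator

For the converse, we need matrices that come close to instability at the divisors of a given $N$ and stay away from it at all other horizons.

Fix $N\ge1$ and $\eta\in(0,1)$. For $i\in\mathbb Z$, define
$$\eta_i=\begin{cases}\eta,& N\mid i,\ i\le0,\\ -\eta,& N\mid i,\ i>0,\\ 0,&N\nmid i,\end{cases}\qquad p_i=\sqrt{1+\eta_i},\qquad q_i=\sqrt{1-\eta_i}.$$
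The *corridor operator* on $\ell^2(\mathbb Z)$ is
$$(Wz)_i=p_iq_{i+1}z_{i+1}.$$
For $L\ge N$, let $W_L$ be its principal submatrix on $\{-L,\dots,L\}$. Its only nonzero entries are on the superdiagonal, and they lie in $(0,1+\eta]$.

**Lemma 4.** There are $\zeta<1$ and $K<\infty$, depending only on $N$ and $\eta$, with the following properties.

1. For all $n$, we have $\|W_L^n\|\le2$ and $w(W_L^n)\le1$. Moreover, $(W_L^N)_{0,N}=1+\eta$, and $w(W_L^N)\to1$ as $L\to\infty$.
2. If $n\nmid N$, then $w(W_L^n)\le\zeta^n$.
3. If $n\mid N$, then every vector $z$ satisfies
$$\Big|\,\|(I-W_L^n)z\|-\eta\sqrt{n/N}\,\|z\|\,\Big|\le K\sqrt{z^T(I-W_L^n)z}.$$

*Proof.* We extend finite vectors by zero. The matrix $W_L^n$ is a principal submatrix of $W^n$. Let $\ell_i$ count the multiples of $N$ strictly between $i$ and $i+n$, and put $\tau=\sqrt{1-\eta^2}$. Then
$$(W^nz)_i=\tau^{\ell_i}p_iq_{i+n}z_{i+n}.$$
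This gives the norm bound and the entry in 1).

Set $u_i=p_iz_i$ and $v_i=q_{i+n}z_{i+n}$. Since $p_i^2+q_i^2=2$, we have $\|u\|^2+\|v\|^2=2\|z\|^2$. Therefore
$$E(z):=z^T(I-W^n)z=\frac12\sum_i\left(u_i^2+v_i^2-2\tau^{\ell_i}u_iv_i\right). \tag{4}$$
Each bracket is at least $\frac12(u_i-v_i)^2$, and also at least $(1-\tau^{\ell_i})(u_i^2+v_i^2)$. Hence $w(W_L^n)\le1$, and
$$\|u-v\|^2\le4E(z),\qquad \sum_{i:\,\ell_i\ge1}u_i^2\le\frac{2E(z)}{1-\tau}. \tag{5}$$

For $n=N$, define $z$, supported on $N\mathbb Z$, by $z_0=1$ and $p_iz_i=q_{i+N}z_{i+N}$. It decays in both directions with ratio $\sqrt{(1-\eta)/(1+\eta)}$, and $E(z)=0$. Its truncations show that $w(W_L^N)\to1$. This proves 1).

Call an index $i$ *damped* if $\ell_{i+jn}\ge1$ for some $0\le j<2N$. We have
$$z_i=\frac{u_i-v_i}{p_i}+\frac{q_{i+n}}{p_i}z_{i+n}.$$
For a damped index, iterating this identity expresses $z_i$ through $u_{i+jn}$ and fewer than $2N$ entries of $u-v$. The coefficients are bounded in terms of $N$ and $\eta$. Each such term is used by at most $2N$ indices $i$. By Cauchy–Schwarz and (5),
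$$\sum_{i\text{ damped}}z_i^2\le K_1E(z), \tag{6}$$
where $K_1>1$ depends only on $N$ and $\eta$.

Suppose $n\nmid N$. The interval $[i,i+2Nn]$ contains two consecutive multiples of $N$, and they cannot both be congruent to $i$ modulo $n$. Thus every index is damped, and (6) gives $w(W_L^n)\le1-1/K_1$. For $n>N$, equation (4) also gives
$$w(W_L^n)\le\tau^{\lfloor (n-1)/N\rfloor}\le\tau^{n/(2N)}.$$
Using the first bound for $n<N$ and the second for $n>N$ proves 2).

Suppose $n\mid N$. Write $a\approx b$ if $|a-b|\le K_2\sqrt{E(z)}$ for some $K_2$ depending only on $N$ and $\eta$. Every index outside $n\mathbb Z$ is damped. Deleting those coordinates changes $z$ by a vector of norm $\approx0$. It does not increase $E(z)$, because (4) splits over residue classes modulo $n$. We may therefore assume that $z$ is supported on $n\mathbb Z$.

Let $\hat z$ be the restriction of $z$ to $N\mathbb Z$. For $i\in n\mathbb Z$ we have $\ell_i=0$, so
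$$((I-W^n)z)_i=-\eta_iz_i+p_i(u_i-v_i).$$
Restricting to $|i|\le L$ and using (5) gives
$$\|(I-W_L^n)z\|\approx\eta\|\hat z\|. \tag{7}$$

For $i\in n\mathbb Z\setminus N\mathbb Z$, we have $v_{i-n}=u_i$. Consider a group of $N/n$ indices $jN,\,jN+n,\dots,(j+1)N-n$. Within the group, each $u_i$ differs from $p_{jN}z_{jN}$ by a sum of the group's entries of $u-v$. Each $v_i$ differs in the same way from $q_{(j+1)N}z_{(j+1)N}$. By (5),
$$\|u\|\approx\sqrt{N/n}\,\|(p_iz_i)_{i\in N\mathbb Z}\|,\qquad \|v\|\approx\sqrt{N/n}\,\|(q_iz_i)_{i\in N\mathbb Z}\|.$$
Taking the Euclidean norm of this pair gives $\|z\|\approx\sqrt{N/n}\,\|\hat z\|$. Together with (7), this proves 3). ∎

## VI. Off-policy problems with prescribed unsafe horizons

We now assemble corridors into an MDP. Say that a problem has *ratio bound* $\rho$ if $\pi(a|s)\le\rho\,\beta(a|s)$ for all states and actions, and $d$ is stationary under $\beta$.

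**Theorem 2 (Realization).** Fix $\gamma\in(0,1)$, $\rho>\gamma^{-2}$, and a nonempty finite divisor-closed set $F$. Let the numbers $a_n\in(0,\infty]$, $n\in F$, satisfy
$$a_{kn}\le a_n/\sqrt k\qquad\text{whenever }kn\in F. \tag{8}$$
For all sufficiently small $\varepsilon>0$, there is a two-action problem with discount factor $\gamma$ and ratio bound $\rho$ such that:

1. The unsafe horizons are exactly those $n\in F$ with $a_n=\infty$, and $w(M^n)>1$ at each of them.
2. For every $n\in F$, the operator $T^n$ is not a contraction in $\|\cdot\|_D$.
3. As $\varepsilon\to0$, we have $\varepsilon C_n\to a_n$ for $n\in F$, while $\sup_{n\notin F}C_n$ stays bounded.

Conversely, every family of problems satisfying 2) and 3) satisfies (8).

*Proof.* For the converse, multiply the second inequality in (3) by $\varepsilon^2$ and pass to the limit. That inequality holds trivially when $C_n=\infty$. In the construction below, implied constants may depend on $\gamma$, $\rho$, $F$ and $(a_n)$, but not on $\varepsilon$ or $L$.

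*Step 1: the matrix.* Choose $\kappa>0$ so small that $\eta^{(N)}=\kappa\sqrt N$ satisfies
$$1+\eta^{(N)}<\min\{2,\gamma\sqrt\rho\}\qquad(N\in F).$$
Let $W_{N,L}$ be the matrix of Lemma 4 with parameters $N$ and $\eta^{(N)}$. Choose $L\ge\max F$ so that $w(W_{N,L}^N)\ge1-\varepsilon^2$ for all $N\in F$.

Put $g_N=\kappa/(\sqrt N a_N)$ if $a_N<\infty$, and $g_N=-1$ otherwise. By (8), $g_n\le g_N$ whenever $n\mid N$. Define
$$G_N=(1-\varepsilon g_N)W_{N,L},\qquad G=\Big(\bigoplus_{N\in F}G_N\Big)\oplus[\gamma].$$
For small $\varepsilon$, all superdiagonal entries of each $G_N$ lie in $(0,\gamma\sqrt\rho)$.

*Step 2: the MDP.* The states are the pairs $(N,i)$ with $N\in F$ and $|i|\le L$, together with one state $o$. The action *forward* moves $(N,i)$ to $(N,i+1)$ for $i<L$, moves $(N,L)$ to $o$, and fixes $o$. The target policy always takes this action.

Before normalization, define the sampling weights by
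$$d(N,-L)=1,\qquad d(N,i+1)=\frac{\gamma^2\,d(N,i)}{(G_N)_{i,i+1}^2},\qquad d(o)=\Lambda .$$
Then $M$ agrees with $G$ except on the edges $(N,L)\to o$, whose entries tend to zero as $\Lambda\to\infty$. A path uses at most one such edge, so
$$M^n-G^n=\sum_{j=0}^{n-1}G^j(M-G)G^{n-1-j}.$$
The spectral radius of $G$ is $\gamma$, so $\sum_j\|G^j\|<\infty$. We can therefore choose $\Lambda$ so large that
$$\sup_n\|M^n-G^n\|\le\varepsilon^2 \tag{9}$$
and $(P^Td)(o)<\rho\,d(o)$. The inequality $(P^Td)(s)<\rho\,d(s)$ also holds at every other state, by the bound on the entries of $G_N$.

After normalizing $d$, the vector
$$\nu=\frac{\rho d-P^Td}{\rho-1}$$
is thus a positive probability distribution. Let the second action, *reset*, draw the next state from $\nu$. Let $\beta$ choose *forward* with probability $1/\rho$. Its transition matrix is positive, and $\rho^{-1}P^Td+(1-\rho^{-1})\nu=d$. Hence $d$ is its unique stationary distribution, and the problem has ratio bound $\rho$.

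*Step 3: the unsafe horizons.* By Lemma 4, there is $\bar\zeta\in[\gamma,1)$ such that, for small $\varepsilon$, both $w(W_{N,L}^n)$ and $w(G_N^n)$ are at most $\bar\zeta^{\,n}$ whenever $n\nmid N$.

If $n\notin F$, then $n$ divides no element of $F$. By (9), $w(M^n)\le\bar\zeta+\varepsilon^2<1$. Thus $n$ is safe, and Lemma 2 gives
$$C_n\le\frac{\|B_n\|}{1-w(M^n)}\le\frac3{1-\bar\zeta-\varepsilon^2}.$$

If $n\in F$, each block with $n\mid N$ has $w(G_N^n)\le(1-\varepsilon g_n)^n$. The block $N=n$ has $w(G_n^n)\ge(1-\varepsilon g_n)^n(1-\varepsilon^2)$. Hence
$$\delta_n:=1-w(M^n)=n g_n\varepsilon+O(\varepsilon^2). \tag{10}$$
This proves 1). The matrix $M^n$ has an entry equal to $(1-\varepsilon g_n)^n(1+\eta^{(n)})$, which exceeds one for small $\varepsilon$. This proves 2).

*Step 4: the error constants.* If $a_n=\infty$, then $C_n=\infty$ by Lemma 1. Fix $n\in F$ with $a_n<\infty$, and put
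$$\tilde B=I-\Big(\bigoplus_{N\in F}W_{N,L}^n\oplus[\gamma^n]\Big).$$
By (9) and Lemma 4, $\|B_n-\tilde B\|=O(\varepsilon)$. We claim that
$$\big|\,\|\tilde Bz\|-\kappa\sqrt n\,\|z\|\,\big|\le K'\sqrt{z^T\tilde Bz} \tag{11}$$
for a constant $K'$ independent of $\varepsilon$ and $L$.

On a block with $n\mid N$, this is part 3) of Lemma 4, because $\eta^{(N)}\sqrt{n/N}=\kappa\sqrt n$. On every other block, it follows from $z^T\tilde Bz\ge(1-\bar\zeta)\|z\|^2$ and $\|\tilde B\|\le3$. The reverse triangle inequality, applied to the vectors of block norms, gives (11) on the whole space.

Consequently, every unit vector with $z^TB_nz=O(\varepsilon)$ satisfies
$$\|B_nz\|=\kappa\sqrt n+O(\sqrt\varepsilon).$$
Applying this to a unit minimizer of $z^TB_nz$ gives
$$\cos B_n\le\frac{\delta_n}{\kappa\sqrt n+O(\sqrt\varepsilon)}=O(\varepsilon).$$
A unit vector attaining $\cos B_n$ therefore has $\delta_n\le z^TB_nz\le\|B_n\|\cos B_n=O(\varepsilon)$. The same estimate applies to it and gives the matching lower bound. By Lemma 2 and (10),
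$$\varepsilon C_n\to\frac{\kappa\sqrt n}{ng_n}=a_n .$$
This proves 3). ∎

In particular, the factor $1/k$ in (3) is optimal. Moreover, every ranking of $1,\dots,H$ in which proper multiples are better than their divisors is the ranking by $C_n$ in some problem. To see this, give the $j$-th best horizon the value $a_n=H^j$.

**Theorem 3 (Classification).** Fix $\gamma\in(0,1)$ and $\rho\ge1$, and consider all problems with discount factor $\gamma$ and ratio bound $\rho$.

1. If $\gamma^2\rho\le1$, every horizon is safe.
2. If $\gamma^2\rho>1$, a set of positive integers is the set of unsafe horizons of such a problem if and only if it is finite and divisor-closed.

*Proof.* Stationarity and the ratio bound give $P^Td\le\rho d$. Jensen's inequality then gives $\|Px\|_D^2\le\rho\|x\|_D^2$. In case 1), it follows that $\|M\|\le1$. A unit vector with $x^TM^nx\ge1$ would satisfy $M^nx=x$, which is impossible because $M$ has spectral radius $\gamma$.

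In case 2), the unsafe set is finite because $M^n\to0$, and it is divisor-closed by Theorem 1. Each nonempty finite divisor-closed set is realized by Theorem 2 with all $a_n=\infty$. The empty set is realized on-policy. ∎

Thus the safe horizons need not even be closed under addition: $2$ and $3$ can be safe while $5$ is unsafe.

**Remark 1.** The divisibility law depends on quantifying over all features. For one fixed feature, any set $U\subseteq\{1,\dots,H\}$ can be the set of unstable horizons. Take the chain $0\to1\to\dots\to H\to o$ with $o$ absorbing. Choose $d$ so that $M_{0,1}=2/\delta$ and $M_{i,i+1}=1$ for $1\le i<H$. Let the single column $\Psi$ equal $1$ at state $0$, $\delta$ on $U$, and $0$ elsewhere. Then $A_n(\Phi)=1-2\cdot\mathbf 1_{\{n\in U\}}+O(\delta^2)$, uniformly in $n$.

## VII. Exact thresholds for multi-step TD-learning

We finally ask whether the sufficient horizons of [4]–[7] can be replaced by exact, efficiently computable ones. For TD($\lambda$), the corresponding question has a simple answer. Its mean dynamics replace $B_n$ by
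$$B^{(\lambda)}=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}B_n=(I-M)(I-\lambda M)^{-1},\qquad 0\le\lambda<1.$$

**Proposition 1.** TD($\lambda$) is stable for all features if and only if
$$\frac{\lambda}{1-\lambda}>-\lambda_{\min}\Big(\frac{B_1^{-1}+B_1^{-T}}2\Big).$$

*Proof.* Stability for all features is equivalent to positive definiteness of the symmetric part of $B^{(\lambda)}$. Necessity follows by considering single features. This property is preserved under inversion, and $(B^{(\lambda)})^{-1}=\lambda I+(1-\lambda)B_1^{-1}$. ∎

For $n$-TD the situation is different. The next proof uses the encoding of truth assignments by residues modulo primes from [18], [19].

**Theorem 4 (Hardness).** Given rational $P,d,\gamma$ and an integer $H$, all in binary, each of the following questions is NP-hard:

1. Is some horizon $n\le H$ safe?
2. Is some horizon $n\ge H$ unsafe?

*Proof.* Take a 3-CNF formula with $J$ clauses. Assign the first primes to its variables, and let $Q$ be their product. An integer $n$ makes a variable true when that variable's prime divides $n$. Any $Q$ consecutive integers produce every assignment. The truth of clause $j$ depends only on $n$ modulo $Q_j$, the product of its at most three primes.

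For each clause, form a deterministic cycle $(j,i)\to(j,i+1)$, with $i\in\mathbb Z/Q_j\mathbb Z$. Add a state $h$ that moves to each $(j,1)$ with probability $1/J$. The number of states is polynomial. Some cycle states will be *marked*. Before normalization, give weight $1/2$ to marked states, $1$ to the other cycle states, and $4J(24J)^2$ to $h$.

Let $m(n)$ count the clauses $j$ for which $(j,n)$ is marked, and set $f(m)=24J\sqrt{1+m/J}$. In $\gamma^{-n}M^n$, row $h$ has norm $2f(m(n))$, column $h$ is zero, and the remaining block is nonnegative with norm at most $\sqrt2$. Hence
$$f(m(n))\le\gamma^{-n}w(M^n)\le f(m(n))+2. \tag{12}$$
Also, $f(m+1)-f(m)\ge8$ for $0\le m<J$.

Let $\gamma=1-1/(100JQ)$. For the number $b\in[20,40J]$ specified below, compute in polynomial time an integer $H$ within $1$ of $\ln b/\ln(1/\gamma)$. Then $H>Q$. Since $\gamma^Q\ge1-1/(100J)$,
$$|\gamma^{-n}-b|<1\qquad\text{whenever }|n-H|<Q. \tag{13}$$

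For 1), mark the residues that violate their clause, and take $b=f(0)+4$. If the formula is satisfiable, some $n\in(H-Q,H]$ has $m(n)=0$. It is safe by (12) and (13). Otherwise, every $n\le H$ has $f(m(n))\ge b+4>\gamma^{-n}$ and is unsafe.

For 2), mark the residues that satisfy their clause, and take $b=f(J)-4$. If the formula is satisfiable, some $n\in[H,H+Q)$ has $m(n)=J$ and is unsafe. Otherwise, every $n\ge H$ has $f(m(n))+2\le b-2<\gamma^{-n}$ and is safe. ∎

The reduction uses a discount factor exponentially close to one. It does not exclude algorithms whose running time is polynomial in $1/(1-\gamma)$, such as testing the horizons one by one.

## VIII. Conclusion

For guarantees that hold for all linear features, the horizons of off-policy $n$-step TD-learning are ordered by divisibility. Doubling a safe horizon preserves stability and cannot increase the worst-case error, whereas adding one step can cause divergence. Finiteness and closure under divisors are the only restrictions on the unsafe set. The same classification holds for projected value iteration and for the nonsingularity assumption of gradient TD-learning. For finite error constants, our converse is asymptotic, and the exact set of attainable sequences $(C_n)$ remains open.
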